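# Optimal Noise Sharing for Private Term Frequency Queries on Count Sketch

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cross-silo federated learning to rank, a querier requests one counter from each of the $z$ rows of a Count Sketch, and only a secret fraction $p$ of the requests are real. Adding one common Laplace sample to the counters is accurate but reveals their differences. We ask how the rows should share their noise under pure $\epsilon$-differential privacy, and show that they should share its radius. With fully random hashing and a public bound $\sigma$ on the collision noise, one reply has error $O\big(\frac{k}{p\epsilon}+\sqrt{\frac{k\sigma}{p\epsilon}}+\sigma\sqrt{\frac{k}{pz}}\big)$ with probability $1-e^{-k}$, for every $k$ from 1 to a constant fraction of $pz$. For $\epsilon\le1$, $k$ above a constant, and sufficiently large width and vocabulary, this is optimal among all private replies computed from the requested counters. Publishing the whole sketch is strictly harder. On sparse documents, increasing errors $r_k\ge1$ at failure probabilities $e^{-k}$ are attainable when $\sum_k1/r_k\le\epsilon$. Up to constants, this is also necessary for wide sketches with additive, hash-independent noise of bounded entropy, if each term is estimated from its own cells.**

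## I. Introduction

Ranking features such as BM25 need the frequency of one party's query term in another party's document. Wang, Tong, Shi and Xu [1] obtain it from a Count Sketch [2] with two unusual devices. The querier hides its term by sending decoy positions in a secret subset of the rows. The owner adds *the same* sample of $Lap(1/\epsilon)$ to all requested counters, so the noise does not grow with the number $z$ of rows.

The privacy theorem of [1] concerns the final median. However, the querier receives the entire vector, whose differences contain no noise, so the reply itself is not differentially private (DP) [3]. The usual repair is independent $Lap(z/\epsilon)$ noise. The median of $pz$ real rows then has error of order $\sqrt{z/p}/\epsilon$, even for an empty document. Discarding rows reduces this noise, but gives up the small failure probability that the rows were meant to provide.

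This raises the question we study: *how much can the rows of a sketch gain by sharing their noise, when the owner does not know which rows will be read?* Assuming fully random hashing, we obtain the following results.

- We give a pure $\epsilon$-DP reply and an estimator with error
$$O\left(\frac{k}{p\epsilon}+\sqrt{\frac{k\sigma}{p\epsilon}}+\sigma\sqrt{\frac{k}{pz}}\right)\tag{1}$$
at failure probability $e^{-k}$, for all $k$ from 1 to a constant fraction of $pz$ at once. Here $\sigma$ is a public bound on the collision noise. For sparse documents and constant $k$, this improves on the usual repair by a factor of order $\sqrt{pz}$.
- We prove that (1) is optimal among all private replies computed from the requested counters, additive or not. This holds for $\epsilon\le 1$, $k$ above a constant, width at least $64z^2\ln(2+\sigma)$ and a sufficiently large vocabulary. Thus decoys turn the budget $\epsilon$ into $p\epsilon$, and the sketching error and the privacy error do not simply add.
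- We determine, up to constants, the error tails available on sparse documents when the whole sketch is published. For wide sketches with additive, hash-independent noise of bounded entropy, and estimators that read a term's own cells, Laplace tails are impossible however the noise is correlated.

Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV treats a single reply, Sec. V treats the whole sketch, and Sec. VI concludes. The study is theoretical and reports no experiments.

## II. Related Work

Three lines of research are relevant.

**Private Sketches.** Pure-DP Count Sketches with independent Laplace or geometric noise appear in [5], [6], and their noise grows with the number of rows. For Gaussian noise, Pagh and Thorup [4] show that the error is of the order of the non-private error of Minton and Price [7] plus the error of the Gaussian mechanism, whatever the number of rows. See also [8] and the recent extension to inner products [9]. This is the closest result to ours, but it does not give pure DP, and our lower bound shows that its pure-DP analogue is false. The ALP mechanism [10] attains Laplace-like error for sparse vectors under pure DP. It is nonlinear, so our lower bounds do not apply to it.

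**Correlated Noise.** Our noise is the $\ell_\infty$ case of the $K$-norm mechanism [11], sampled through a common radius as by Steinke and Ullman [12]. We only impose a lower limit on the radius. Those works control the error of every coordinate, which is of order $z/\epsilon$. Our contribution is to recover a count far more accurately from a hidden subset of coordinates corrupted by collisions.

**Location Estimation.** It is classical that the edges of a uniform distribution locate its center better than the median does. Compton and Valiant [14] obtain near-optimal rates for centered mixtures of symmetric log-concave laws, including a geometric-mean rate for uniform plus Gaussian noise. Collision noise need not have this shape. We handle it with a kernel mode estimator [13] and the Fourier positivity observed in [7]. We also use the interval intersection method of [15], information contraction in the spirit of [16], and the pinning argument of [17], [18].

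## III. Problem Statement

### A. Documents and Sketches

A document is a vector $x$ of nonnegative integer counts indexed by a finite vocabulary $\mathcal T$. Neighboring documents differ by one occurrence of one term. For $1\le a\le z$, let $h_a:\mathcal T\to[w]$ and $g_a:\mathcal T\to\{\pm1\}$ be independent fully random functions, with $w\ge2$. The sketch is
$$C(a,j)=\sum_{t:\,h_a(t)=j}g_a(t)x_t .$$

**Definition 1** (Collision Scale). *The class $\mathcal D_\sigma$ consists of the documents whose squared counts sum to at most $w\sigma^2$ after at most $w/8$ terms are deleted.*

Thus $\sigma^2$ plays the role of $F_2^{Res}/w$ in [1]. We call the documents in $\mathcal D_0$ *sparse*. Accuracy is required for each fixed document and term, with probability taken over all randomness, including the hash functions.

### B. The Obfuscated Term Frequency Query

**Definition 2** (Obfuscated Query). *To query $t$, the querier puts each row in a secret set $S$ independently with probability $p\in(0,1]$. It requests $j_a=h_a(t)$ for $a\in S$. In every other row it requests the position of a fresh uniformly random term. The requested counters are $c_a=C(a,j_a)$.*

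The size of $S$ is fixed in [1]. Our upper bound covers that version too, while our lower bound uses independent sampling. We take the obfuscation as given and do not analyze how well it hides $t$.

**Definition 3** (Private Reply). *A reply is a random output $y\sim M(\cdot\mid c)$, where $M$ may depend on the hash functions and the request. It is $\epsilon$-private if $M(\cdot\mid c)\le e^\epsilon M(\cdot\mid c')$ for all $c,c'\in\mathbb Z^z$ with $\|c-c'\|_\infty\le1$.*

This makes the entire reply $\epsilon$-DP with respect to the document. The converse holds once every change in $\{0,\pm1\}^z$ is produced by some term, which has probability tending to one as the vocabulary grows.

## IV. Private Reply with a Shared Radius

### A. Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $O$ hide absolute constants. Besides the inequalities of Bernstein, Hoeffding and Pinsker, we use three standard facts.

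- **DKW inequality** [19]. The empirical distribution function of $n$ i.i.d. samples is uniformly within $\sqrt{\kappa/(2n)}$ of the true one, with probability at least $1-2e^{-\kappa}$.
- **Bretagnolle–Huber inequality** [20]. The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-KL(P\|P')}$.
- **McShane extension** [21]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

To motivate the method, take noise $N$ with density proportional to $e^{-\epsilon\|N\|_\infty}$. The norm equals the absolute midrange plus half the range, so the midrange is exactly $Lap(1/\epsilon)$. This noise is therefore the common sample of [1] plus an independent mask. A single collision can ruin the midrange, so we need a robust substitute.

### B. Method

Let $R=\max\{2z/\epsilon,\sigma\}$.

- **Step 1: Radius Sampling.** The owner samples one radius $\rho\ge R$ with density proportional to $\rho^ze^{-\epsilon\rho}$.
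- **Step 2: Perturbation.** Given $\rho$, the owner draws $N_1,\dots,N_z$ independently and uniformly from $[-\rho,\rho]$. It sends only $y=c+N$.
- **Step 3: Window Estimation.** Let $s=|S|\ge1$ and $\beta=\max\{\sigma,R/s\}$. Let $Z$ be the sum of two independent uniform variables on $[-\frac12,\frac12]$, and put $K(v)=\Pr[|v+\beta Z|\le R]$. The querier returns a maximizer $\hat x_t$ of
$$W(v)=\sum_{a\in S}K\big(g_a(t)y_a-v\big).$$

The querier thus slides a window with softened edges to cover as many real rows as possible. Since $W$ is piecewise quadratic with at most $6s$ breakpoints, this takes $O(s\log s)$ arithmetic operations. The owner needs neither $p$ nor a confidence level.

### C. Analysis of Privacy and Accuracy

*1) Privacy:*

**Theorem 1.** *The reply $y$ is $\epsilon$-private.*

*Proof.* The density of $N$ at $v$ is proportional to
$$\int_{\max\{R,\|v\|_\infty\}}^\infty(2\rho)^{-z}\rho^ze^{-\epsilon\rho}\,d\rho\ \propto\ e^{-\epsilon\max\{R,\|v\|_\infty\}}.$$
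Its logarithm is $\epsilon$-Lipschitz in $\ell_\infty$. □

*2) Accuracy:* For $a\in S$, write $g_a(t)c_a=x_t+e_a$. The collision errors $e_a$ are i.i.d. and symmetric, with characteristic function
$$\varphi(\omega)=\prod_{t'\ne t}\Big(1-\frac{1-\cos\omega x_{t'}}{w}\Big)\ge0 .$$
For $x\in\mathcal D_\sigma$ we also have $\varphi(\omega)\ge1-\frac14-\frac12\omega^2\sigma^2$. Hence $\varphi(\omega)\ge\frac14$ for $|\omega|\le1/\beta$.

**Lemma 1.** *The noise $N$ can be coupled with i.i.d. uniform variables $U_a$ on $[-R,R]$ so that the number $D$ of differing coordinates satisfies $E[(3/2)^D]\le2$.*

*Proof.* Keep $N_a$ if $|N_a|\le R$, and otherwise resample it from $[-R,R]$. Given $\rho$, the number $D$ is binomial with mean $z(1-R/\rho)\le\epsilon(\rho-R)/2$. Thus $E[(3/2)^D\mid\rho]\le e^{\epsilon(\rho-R)/4}$. The log-density of $\rho$ has derivative $z/\rho-\epsilon\le-\epsilon/2$. So $\rho-R$ is stochastically dominated by an exponential variable of rate $\epsilon/2$, and the claim follows. □

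**Lemma 2.** *Let $x\in\mathcal D_\sigma$ and $Y=e_a+U_a$. For every real $v$,*
$$E[K(Y)-K(Y-v)]\gtrsim R^{-1}\min\{v^2/\beta,\ |v|,\ R\}.$$

*Proof.* For every real $m$,
$$\Pr[|m+U_a|\le R]=\Big(1-\frac{|m|}{2R}\Big)_+=\int_{\mathbb R}\frac{\sin^2R\omega}{\pi R\omega^2}\cos(\omega m)\,d\omega .$$
The characteristic function $\psi$ of $Z$ is nonnegative and is at least $0.9$ on $[-1,1]$. Substituting $m=e_a+\beta Z-v$ shows that the left side of the claim equals
$$\int_{\mathbb R}\frac{\sin^2R\omega}{\pi R\omega^2}\varphi(\omega)\psi(\beta\omega)(1-\cos\omega v)\,d\omega\gtrsim\int_0^{1/\beta}\frac{\sin^2R\omega}{R\omega^2}(1-\cos\omega v)\,d\omega .$$

If $|v|\le R$, integrate only up to $\omega_0=1/\max\{\beta,|v|\}\ge1/R$. There $1-\cos\omega v\ge\omega^2v^2/3$, and $\int_0^{\omega_0}\sin^2R\omega\,d\omega\ge\omega_0/4$. This gives $v^2\omega_0/(12R)$, as required.

If $|v|>R$, integrate only up to $1/R$, where $\sin^2R\omega\ge R^2\omega^2/2$. This gives at least $(1-\sin1)/2$. □

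**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $x\in\mathcal D_\sigma$, let $S$ be any fixed set of $s$ rows, and let $1\le k\le c_0s$. With probability at least $1-e^{-k}$,*
$$|\hat x_t-x_t|\lesssim\frac{kz}{s\epsilon}+\sqrt{\frac{k\sigma z}{s\epsilon}}+\sigma\sqrt{\frac ks}.$$
*Under Definition 2, the bound (1) holds with the same probability for $1\le k\le c_0pz$.*

*Proof.* The law of $N$ is invariant under sign changes, so we may absorb $g_a(t)$ into $N_a$. Let $Y_a=e_a+U_a$ and $W_0(v)=\sum_{a\in S}K(Y_a-v)$. Since $0\le K\le1$, we have $|W(x_t+v)-W_0(v)|\le D$ for all $v$. By Lemma 1, $D\lesssim k$ except with probability $e^{-k}$.

Put $\lambda=s/R$, so that $\lambda\beta\ge1$, and let
$$m(v)=\lambda\min\{v^2/\beta,|v|,R\}.$$
Lemma 2 gives $E[W_0(0)-W_0(v)]\gtrsim m(v)$. We now bound the fluctuation uniformly in $v$.

Let $\Xi(v)=\#\{a\in S:Y_a\le v\}-s\Pr[Y_a\le v]$. The density of $Y_a$ is at most $1/(2R)$, so an interval of length $2\ell$ contains at most $\lambda\ell$ points in expectation. Apply Bernstein's inequality to the number of points in it, and then DKW conditionally on that number. With probability at least $1-4e^{-\kappa}$, the oscillation of $\Xi$ on the interval is $O(\sqrt{\lambda\ell\kappa}+\kappa)$.

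Let $\mathrm{osc}(\ell)$ be the larger of the oscillations on the intervals of length $2\ell$ centered at $R$ and $-R$. Take a union bound over $\ell=2^i\beta$ with $\kappa=k+i$, $i\ge0$. Except with probability $O(e^{-k})$, every $\ell\ge\beta$ satisfies
$$\mathrm{osc}(\ell)\lesssim\sqrt{\lambda\ell\,(k+\ln(\ell/\beta))}+k+\ln(\ell/\beta),$$
and DKW also gives $\|\Xi\|_\infty\lesssim\sqrt{sk}$.

The centered score is
$$\widetilde W(v)=W_0(v)-EW_0(v)=E_Z\big[\Xi(v+R+\beta Z)-\Xi(v-R+\beta Z)\big].$$
The laws of $\beta Z$ and $v+\beta Z$ are within total variation $|v|/\beta$. Therefore
$$|\widetilde W(v)-\widetilde W(0)|\le2\min\{1,|v|/\beta\}\,\mathrm{osc}(|v|+\beta).$$
Write $m=m(v)$ and $\kappa=k+\ln(2+m)$. In each of the following cases, $|\widetilde W(v)-\widetilde W(0)|\lesssim\sqrt{m\kappa}+\kappa$.

- If $|v|\le\beta$, use $(|v|/\beta)\sqrt{\lambda\beta k}=\sqrt{mk}$.
- If $\beta<|v|\le R$, use $m=\lambda|v|\ge|v|/\beta$.
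- If $|v|>R$, use $m=s$ and the bound on $\|\Xi\|_\infty$.

Hence $W(x_t)>W(x_t+v)$ whenever $m(v)\ge A_0k$, for an absolute constant $A_0$. If $s\ge A_0k$, every maximizer has $|v|\lesssim k/\lambda+\sqrt{k\beta/\lambda}$. Substituting $\lambda$, $\beta$ and $R\le2z/\epsilon+\sigma$ gives the stated error.

Under Definition 2, $s\ge pz/2$ except with probability $e^{-pz/8}$. In both settings, increasing $k$ by a constant reduces the failure probability to $e^{-k}$. □

### D. Analysis of Optimality

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. Let $\epsilon\le1$, $k_0\le k\le pz$ and $w\ge64z^2\ln(2+\sigma)$, and let $\mathcal T$ be sufficiently large in terms of these parameters. Suppose an $\epsilon$-private reply and an estimator have error at most $r$ with probability at least $1-e^{-k}$, for every $t$ and every $x\in\mathcal D_\sigma$. Then*
$$r\gtrsim\frac{k}{p\epsilon}+\sqrt{\frac{k\sigma}{p\epsilon}}+\sigma\sqrt{\frac k{pz}}.$$

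The large vocabulary keeps the request from identifying the term. An owner who knew $t$ and $S$ could simply compute the median and add one Laplace sample.

The proof first smooths the reply, then bounds the information it carries, and finally constructs hard documents.

**Lemma 3.** *Let $M$ be $\epsilon$-private with finitely many outputs. There is a kernel $M'$, smooth in its input $c'\in\mathbb R^z$, with $\|\nabla\ln M'(y\mid c')\|_1\le2\epsilon$. Moreover, $M'(y\mid c')\le e^{4\epsilon}M(y\mid c)$ whenever $c\in\mathbb Z^z$ and $\|c-c'\|_\infty\le1$.*

*Proof.* Discard outputs of probability zero. Each $\ln M(y\mid\cdot)$ is $\epsilon$-Lipschitz in $\ell_\infty$. Extend it to $\mathbb R^z$ and convolve with a smooth density supported on $[-1,1]^z$. The result $F_y$ is smooth and $\epsilon$-Lipschitz, and $|F_y(c')-\ln M(y\mid c)|\le2\epsilon$. Take $M'(y\mid\cdot)=e^{F_y}/\sum_{y'}e^{F_{y'}}$. □

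Let $0<\theta\le b$ and $\gamma=\theta/b$. Let $\mu$ be a symmetric law on $\mathbb R$ with tail $Q(v)=\mu((v,\infty))$. We call $\mu$ *$(\theta,b)$-regular* if the following hold with an absolute constant $A$.

1. The shift of $\mu$ by $\theta$ has a density with respect to $\mu$ that lies in $[1/A,A]$ and is within $A\gamma$ of 1.
2. As measures, $\mu(dv)\ge Q(|v|)\,dv/(Ab)$.
3. For $v\ge0$, $|Q(v+\theta)+Q(v-\theta)-2Q(v)|\le A\gamma^2Q(v)$.

**Lemma 4.** *Let $\mu$ be $(\theta,b)$-regular and $e\sim\mu^{\otimes z}$. Independently, let $u_1,\dots,u_z$ be i.i.d., equal to each of $\pm1$ with probability $p/2$ and to 0 otherwise. With $M'$ as in Lemma 3, let $P_1$ be the law of $(u,y)$ for $y\sim M'(\cdot\mid\theta u+e)$, and $P_0$ its law for $y\sim M'(\cdot\mid e)$. Then*
$$KL(P_1\|P_0)\lesssim p\gamma^2\min\{z,\epsilon b\}.$$

*Proof.* Data processing, condition 1 and $KL\le\chi^2$ give the bound $A^2pz\gamma^2$.

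For the other bound, put $c=\theta u+e$. Let $\bar\mu$ be the law of $c_a$ and $\bar Q$ its tail. Since $u$ and $y$ are independent under $P_0$,
$$KL(P_1\|P_0)=KL(P_1^y\|P_0^y)+I(u;y),\tag{2}$$
where the superscript denotes the marginal and the mutual information is under $P_1$.

*The first term.* Conditions 1 and 3 give $|\ln(\bar Q/Q)|\lesssim p\gamma^2$ on $[0,\infty)$. Condition 2 gives $Q(v+d)\le e^{-d/(Ab)}Q(v)$ for $v,d\ge0$. Hence some $d\lesssim bp\gamma^2$ satisfies both $\bar Q(v+d)\le Q(v)$ and $Q(v+d)\le\bar Q(v)$ for all $v\ge0$.

Couple the absolute values by their quantiles and use a common sign. This couples $\mu^{\otimes z}$ and $\bar\mu^{\otimes z}$ within $\ell_\infty$ distance $d$ almost surely. So the first term of (2) is at most $2\epsilon d\lesssim p\gamma^2\epsilon b$.

*The second term.* Put $V_a=(y,c_{<a})$. The $u_a$ are independent, and $u_{<a}$ is independent of $(u_a,y)$ given $c_{<a}$. The chain rule therefore gives $I(u;y)\le\sum_aI(u_a;V_a)$.

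Let $f_a$ be the density of $c_a$ given $V_a$, with respect to $\bar\mu$. Let $L_i$ be the corresponding density given $u_a=i$. Condition 1 gives $L_{\pm1}=1+O(\gamma)$ and $L_0=1+O(p\gamma)$. Since $u_a$ and $V_a$ are independent given $c_a$,
$$\frac{\Pr[u_a=i\mid V_a]}{\Pr[u_a=i]}-1=\int(L_i-1)(f_a-1)\,d\bar\mu .$$
Using $KL\le\chi^2$ and $\int|f_a-1|\,d\bar\mu\le2$, we obtain
$$I(u_a;V_a)\lesssim p\gamma^2\,E\int|f_a-1|\,d\bar\mu .$$
Conditions 1 and 2 imply
$$\int|f_a-1|\,d\bar\mu\le2\int|f_a-f_a(0)|\,d\bar\mu\le2\int|f_a'(v)|\,\bar Q(|v|)\,dv\lesssim b\int|f_a'|\,d\bar\mu .$$
Finally, Bayes' rule gives $f_a(v)=E_{c_{>a}}[M'(y\mid c_{<a},v,c_{>a})]/\Pr[y\mid c_{<a}]$. Consequently,
$$\sum_aE\int|f_a'|\,d\bar\mu\le E_c\sum_y\|\nabla M'(y\mid c)\|_1\le2\epsilon .$$
The last three displays give $I(u;y)\lesssim p\gamma^2\epsilon b$. □

We need regular laws that collisions can actually produce. A variable is *compound Poisson with rates $\nu_i$* if it equals $\sum_{i\ge1}iP_i$ for independent $P_i\sim\mathrm{Poisson}(\nu_i)$. Its total rate is $\Lambda=\sum_i\nu_i$.

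Let $q=1/200$. Take independent variables $\mathsf E$, $G$ and $\xi$, where $\mathsf E$ is standard exponential, $G$ is integer-valued with $\Pr[G\ge i]=q^i$ for $i\ge0$, and $\xi$ is Bernoulli$(q)$.

**Lemma 5.** *Let $\theta$ be a positive integer, and consider two cases:*

- *Heavy case: $b=\theta$ and $X=\theta G+\xi\lfloor\theta\mathsf E\rfloor$.*
- *Light case: $b\ge\theta$ and $X=\lfloor b\mathsf E\rfloor$.*

*In each case $X$ is compound Poisson, and the difference of two independent copies of $X$ can be coupled within distance 1 to a $(\theta,b)$-regular law. In the heavy case $\Lambda\le1/96$. In the light case $\Lambda\le\ln(1+b)$ and $\sum_ii^2\nu_i\le b^2$.*

*Proof.* Let $\mu$ be the law of the difference with the floors removed.

In the light case $\mu=Lap(b)$, and conditions 1 and 2 are immediate. Condition 3 holds because $Q$ is continuously differentiable with $|Q''|\le3Q(v)/b^2$ almost everywhere on $[v-\theta,v+\theta]$. The logarithm of the geometric generating function gives $\nu_i=e^{-i/b}/i$, and both bounds on the rates follow.

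In the heavy case, the difference of two copies of $G$ has mass proportional to $q^{|i|}$ at $i$. So the density in condition 1 lies in $[q,1/q]$, a property preserved by convolution. As $\gamma=1$, conditions 1 and 3 follow. For $v>0$, the continuous part of $\mu$ has density at least $q(1-q)^3e^{-v/\theta}/\theta$, while $Q(v)\le E[e^G]e^{-v/\theta}$. This proves condition 2.

The generating function of $\xi\lfloor\theta\mathsf E\rfloor$ is proportional to $(1-\zeta'v)/(1-\zeta v)$, where $\zeta=e^{-1/\theta}$ and $\zeta'=(1-q)\zeta/(1-q\zeta)\le\zeta$. This variable is therefore compound Poisson with rates $(\zeta^i-\zeta'^i)/i$. The variable $\theta G$ is also compound Poisson, and $\Lambda=-\ln\Pr[X=0]\le-2\ln(1-q)\le1/96$. □

*Proof of Theorem 3.* We may assume that $r$ is at most the right side of the claim. Put $\theta=\lfloor2r\rfloor+1$, so that the estimator yields a test between $x_t=0$ and $x_t=\theta$. We run the following construction in the heavy case, and also in the light case with $b=\sigma/3$ if $\theta\le\sigma/3$.

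*The documents.* Let $\eta=(1-1/w)^{z-1}\ge1/2$. For each $i\ge1$, take $\mathrm{Poisson}(2w\nu_i/\eta)$ background terms of count $i$. Choose these terms and $t$ independently and uniformly from $\mathcal T$.

The *signature* of a term is its list of $z$ positions and signs. As $|\mathcal T|\to\infty$, the empirical distribution of signatures over the vocabulary tends to the uniform one. Up to total variation $o(1)$, the chosen terms and the decoys are therefore distinct, and their signatures are i.i.d. uniform even given the hash functions.

Call a background term *absent*, *single* or *multiple* if it falls in zero, one or several requested cells. By Poisson splitting, these three families are independent. The single terms with count $i$, a given row and a given sign have Poisson mean $\nu_i$. So the single terms contribute i.i.d. differences of two copies of $X$ to the requested counters.

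Let $\mathcal G$ be the event that all of the following hold.

- No decoy row requests the cell of $t$.
- No term is multiple.
- In the heavy case, at most $w/24$ terms are absent. In the light case, the squared counts of the absent terms sum to at most $4wb^2$.

Given $S$, these three events are independent, and each has probability at least $1/2$. The first fails with probability at most $z/w$. The expected number of multiple terms is at most $\Lambda z^2/(\eta w)$. The third follows from Markov's inequality and Lemma 5. Given $S$, the event $\mathcal G$ is also independent of the hash functions, the request, the signs of $t$ and the single terms.

Except with probability $e^{-2z}$, the single terms number at most $z$ in the heavy case, and their counts sum to at most $8zb$ in the light case. These are Chernoff bounds for a $\mathrm{Poisson}(2z\Lambda)$ variable and for a sum of $2z$ exponentials. Together with $\mathcal G$, they imply $x\in\mathcal D_\sigma$. Indeed, the heavy document has at most $w/24+z+1\le w/8$ terms. The light document without $t$ has squared norm at most $5wb^2\le w\sigma^2$.

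*The test.* On $\mathcal G$, the term $t$ contributes $x_tu$ to the counters, where $u_a=g_a(t)\mathbb 1[a\in S]$. Consider the experiment that draws $S$ and then conditions on $\mathcal G$. Under either hypothesis, the test errs with probability at most
$$8e^{-k}+e^{-2z}+o(1)\lesssim e^{-k}.$$

In this experiment, the hash functions and the request are independent of $u$ and the single terms. Fix them so that the two error probabilities still sum to $O(e^{-k})$. Given $u$, the querier's other knowledge is independent of the reply and the hypothesis. We may therefore use a deterministic test of $(u,y)$.

Replace $y$ by the list of this test's decisions for all $u$, so that the reply has finitely many outputs. By Lemmas 3 and 5, the test distinguishes $P_0$ from $P_1$ with error $O(e^{-k})$. For $k\ge k_0$, the Bretagnolle–Huber inequality and Lemma 4 give
$$k\lesssim p\,(\theta/b)^2\min\{z,\epsilon b\}.\tag{3}$$

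*The three terms.* In the heavy case, (3) gives $\theta\gtrsim k/(p\epsilon)$. If $\theta\le\sigma/3$, the light case gives $\theta^2\gtrsim k\sigma/(p\epsilon)$ and $\theta^2\gtrsim k\sigma^2/(pz)$. If $\theta>\sigma/3$, these two bounds follow from the heavy case and $k\le pz$. Finally, a large $k_0$ forces $\theta\ge2$, so $r\ge\theta/4$. □

**Remarks.** Take $p=1$, $\sigma=\sqrt z/\epsilon$ and $k=k_0$. The non-private error [7] and the error of the Laplace mechanism are both $O(1/\epsilon)$. Yet, under the conditions of Theorem 3, the optimal private error is $\Theta(z^{1/4}/\epsilon)$. Reading $z$ cells of a table with additive noise is one kind of reply, so the guarantee of [4] has no pure-DP analogue.

## V. Private Release of the Whole Sketch

Each reply spends privacy budget, so an owner who expects many queries may prefer to perturb the table once.

**Definition 4** (Private Table). *A private table is $C+N$, where $N\in\mathbb R^{z\times w}$ is independent of the document and the hash functions. For every matrix $\Delta$ with one entry $\pm1$ per row and zeros elsewhere, the law of $N+\Delta$ must be at most $e^\epsilon$ times that of $N$. An estimator of $x_t$ is local if it reads only the cells $(a,h_a(t))$. It may know all hash functions.*

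### A. Graded Noise

The standard solution gives every row the budget $\epsilon/z$. We use unequal budgets instead. Let $z=16n$, and fix $0<r_1\le\dots\le r_n$.

**Perturb.** Divide the rows into $n$ blocks of 16. Add independent $Lap(16r_k)$ noise to every cell of block $k$.

**Query.** Let $I_k$ be the interval of radius $4\sigma+48r_k$ around the median of the signed counters of $t$ in the first $k$ blocks. Find the least $k$ for which $\bigcap_{i\ge k}I_i$ is nonempty, and return a point of this intersection.

**Theorem 4.** *If $\sum_{k=1}^n1/r_k\le\epsilon$, this table is private. For every $x\in\mathcal D_\sigma$ and $1\le k\le n$, the error is at most $8\sigma+96r_k$ with probability at least $1-e^{-k}$.*

*Proof.* The privacy loss is at most $\sum_k16/(16r_k)\le\epsilon$.

A row in the first $k$ blocks errs by more than $4\sigma+48r_k$ with probability at most $\frac18+\frac1{16}+e^{-3}<\frac14$. The three terms come from the deleted terms of Definition 1, Chebyshev's inequality for the remaining terms, and the Laplace tail. Hoeffding's inequality gives $\Pr[x_t\notin I_k]\le e^{-2k}$.

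Hence $x_t\in\bigcap_{i\ge k}I_i$ with probability at least $1-e^{-k}$. In that event the output also lies in $I_k$. □

For example, $r_k$ of order $k\ln^2(k+1)/\epsilon$ is admissible for every $z$. We have not optimized the dependence on $\sigma$ here.

### B. Analysis of Optimality

The condition in Theorem 4 resembles Kraft's inequality for codes. We show that correlation cannot evade it in a wide table.

**Theorem 5.** *Fix $z,n,\epsilon,B$ and $r_{12},\dots,r_n\ge1$. Suppose that, for arbitrarily large $w$ and some vocabulary of at least $w$ terms, there are a private table and a local estimator such that:*

- *the integer part of each noise entry has entropy at most $B$;*
- *for every sparse document, every term and $12\le k\le n$, the error is at most $r_k$ with probability at least $1-e^{-k}$.*

*Then $\sum_{k=12}^n1/r_k\le51\epsilon$.*

*Proof.* Throughout, $o(1)$ refers to $w\to\infty$ with the listed parameters fixed.

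*Removing the correlation.* A *transversal* consists of one cell from each row. Let $\ell=\lceil\sqrt w\rceil$, and sample $\ell+1$ independent uniform transversals. Let $X^i\in\mathbb Z^z$ list the integer parts of the noise on the $i$-th one. Condition all entropies on the transversals and on the fractional parts of all entries of $N$.

Put $H_i=\sum_aH(X^i_a\mid X^{<i})$. Exchanging the two positions sampled in row $a$ gives
$$H(X^i\mid X^{<i})=\sum_aH(X^{i+1}_a\mid X^{<i},X^i_{<a})\ge H_{i+1}.$$
Since $H_1\le zB$, telescoping shows that some $i\le\ell$ has $H_i-H(X^i\mid X^{<i})\le zB/\ell$.

Identify this transversal with the cells of $t$. Let $V$ consist of the conditioned information together with $X^{<i}$. Let $\pi$ be the law of $X^i$ given $V$, with marginals $\pi_a$. The entropy difference above equals $E[KL(\pi\|\bigotimes_a\pi_a)]$. By the inequalities of Pinsker and Markov, there is a positive $\tau=o(1)$ such that $\pi$ is within total variation $\tau$ of $\bigotimes_a\pi_a$ with probability $1-o(1)$.

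With probability $1-o(1)$, the cells of $t$ also avoid the earlier transversals. Shifting the noise in these cells by $\pm1$ then leaves $V$ unchanged. So privacy gives $\pi(\cdot+\Delta)\le e^\epsilon\pi$ for all $\Delta\in\{\pm1\}^z$. We call $V$ *typical* if it has both properties.

*Assigning budgets to rows.* Fix a typical $V$ and put $\delta=\tau^{1/(2z)}$. Let $d_a(v)=\ln(\pi_a(v)/\pi_a(v+1))$, so that $|d_a|\le\epsilon$. Let $\epsilon_a$ be the largest number with $\pi_a(|d_a|\ge\epsilon_a)\ge2\delta$.

There are a set $A_a$ and a sign $\Delta_a$ such that
$$\pi_a(A_a)\ge\delta,\qquad\pi_a(A_a+\Delta_a)\le e^{-\epsilon_a}\pi_a(A_a).$$
Indeed, either $\{d_a\ge\epsilon_a\}$ with $\Delta_a=1$, or $\{d_a\le-\epsilon_a\}+1$ with $\Delta_a=-1$, will do. Put $P=\prod_a\pi_a(A_a)\ge\sqrt\tau$. Privacy on the product set gives
$$P-\tau\le e^\epsilon\big(e^{-\sum_a\epsilon_a}P+\tau\big),\qquad\text{so}\qquad\sum_a\epsilon_a\le\epsilon+o(1).\tag{4}$$

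Fix a positive integer $\theta$, let $\pi_a'$ be the shift of $\pi_a$ by $\theta$ or $-\theta$, and put $L=\ln(\pi_a/\pi_a')$. Up to sign, $L$ is a sum of $\theta$ translates of $d_a$. Thus $|L|\le\theta\epsilon$ everywhere, and $|L|\le\theta\epsilon_a$ outside a set of mass $o(1)$ under both laws. Therefore
$$KL(\pi_a\|\pi_a')\le\sum(\pi_a-\pi_a')L\le\tfrac12\sum(\pi_a+\pi_a')L^2\le\theta^2\epsilon_a^2+o(1).\tag{5}$$

*Erasing the best rows.* Order the rows so that $\epsilon_1\ge\epsilon_2\ge\cdots$. For $12\le k\le n$, put $m=\lfloor k/12\rfloor$ and $\theta=\lfloor2r_k\rfloor+1\le3r_k$. Test $x_t=0$ against $x_t=\theta$ in a document with $\lfloor w/10\rfloor$ other terms, whose counts are independent and uniform on $\{1,\dots,w\}$. This document is sparse for large $w$.

The numbers of terms that meet $t$ in row $a$ and in no other row converge to independent $\mathrm{Poisson}(1/10)$ variables. So, given $V$, each of the first $\min\{m,z\}$ rows contains such a term with probability at least $e^{-3m}$.

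On this event, fix the hash functions, select one such term in each of these rows, and fix all other background counts. The selected counts absorb the shift by $\theta$ in their rows, up to total variation $z\theta/w$. Replace $\pi$ by the product of its marginals and apply (5) to the remaining rows. By the Bretagnolle–Huber inequality, the two error probabilities given $V$ sum to at least
$$\tfrac12\exp\Big(-3m-\theta^2\sum_{a>m}\epsilon_a^2\Big)-o(1).$$

On average over $V$, this sum of error probabilities is at most $2e^{-k}$. Since $\sum_{k\ge12}2e^{-k/2}<1/2$, Markov's inequality gives one typical $V$ for which it is at most $e^{-k/2}$ for every $k$. For this $V$,
$$\theta^2\sum_{a>m}\epsilon_a^2\ge\frac k4-\ln2-o(1)\ge2m,\qquad\text{so}\qquad\frac1{r_k}\le\frac3{\sqrt2}\Big(\frac1m\sum_{a>m}\epsilon_a^2\Big)^{1/2}.$$

*Summing over confidence levels.* Every nonincreasing nonnegative sequence satisfies Stechkin's inequality
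$$\sum_{m\ge1}\Big(\frac1m\sum_{a>m}\epsilon_a^2\Big)^{1/2}\le2\sum_a\epsilon_a .$$
To see this, note that the left side is a seminorm. On the indicator of $\{1,\dots,j\}$ it is at most $\sum_{m\le j}\sqrt{j/m}\le2j$, and the sequence is a nonnegative combination of such indicators.

Each $m$ arises from at most 12 values of $k$. By (4), $\sum_k1/r_k\le36\sqrt2\,(\epsilon+o(1))$, which proves the theorem. □

**Remarks.** Laplace tails correspond to $r_k=Ak/\epsilon$ with constant $A$. For a table as in Theorem 5, this profile forces $A=\Omega(\log n)$. A single reply with $p=1$ attains it on sparse documents with constant $A$ and $n$ proportional to $z$, by Theorem 2.

It also follows that Theorem 2 needs correlation. Suppose a private reply adds noise with independent coordinates of bounded entropy, drawn independently of the hash functions and the request. Filling each row with independent copies of its coordinate gives a private table with the same error at $p=1$, so Theorem 5 applies to that reply.

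## VI. Conclusion

We studied how the rows of a Count Sketch should share their noise under pure differential privacy. For one obfuscated query, a shared radius and a window estimator attain the rate (1) at all admissible confidence levels at once. Under the conditions of Theorem 3, no reply computed from the counters does better. For wide tables as in Theorem 5, sharing gains only constant factors on sparse documents, and the attainable tails are governed by $\sum_k1/r_k\lesssim\epsilon$. We leave open the case of limited-independence hashing, and whether Theorem 3 extends to smaller vocabularies that still hide the query.
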